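# Reach-Preserving Dimensionality Reduction for Data Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning on a data manifold are usually stated in terms of its dimension, its volume and its reach. A random projection to logarithmically many dimensions preserves all distances on the manifold, but the known bound on the reach of the image deteriorates with the ambient dimension. We determine how many dimensions are needed to preserve the distances and the reach together, each to within a factor $1\pm\epsilon$. For $K$-dimensional manifolds in $\mathbb R^N$ of normalized volume $\nu$, data-independent linear maps need order $N$ dimensions, and the best data-dependent linear maps need about $\nu\epsilon^{-K/2}$. In contrast, $O(\epsilon^{-2}(\log\nu+K\log 2K))$ dimensions suffice for a nonlinear encoder that can be built from samples. This is optimal unless the volume or $\epsilon$ is very small. Thus nonlinearity reduces the worst-case dimension exponentially, although it gives no such advantage in the Johnson–Lindenstrauss lemma. We also show that every sufficiently accurate embedding of a large sample has an approximate out-of-sample extension that preserves the reach.

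**Keywords.** Manifold learning, reach, condition number, random projections, Johnson–Lindenstrauss lemma, kernel smoothing.

**AMS Subject Classification.** 53A07, 62R30, 68Q87, 68R12.

## 1 Introduction

### 1.1 Manifold models and their conditioning

High-dimensional data are often modeled as lying on a $K$-dimensional submanifold $\mathcal M\subset\mathbb R^N$ with $K\ll N$. Low dimension alone does not make learning easy, since even a curve can pass through any finite data set. The standard additional assumption is a lower bound $\tau$ on the *reach*, the distance within which every point has a unique nearest neighbor on $\mathcal M$ [9]. The reach governs homology inference [22], manifold estimation [1], tests of the manifold hypothesis [12], and the hardness of learning neural networks on manifolds [18].

### 1.2 Dimensionality reduction

It is common to map the data into $\mathbb R^m$, with $m\ll N$, before learning from them [14]. A random linear map preserves all distances on $\mathcal M$ when $m$ is logarithmic in the volume [2, 4, 7, 16]. It therefore preserves the dimension and controls the volume.

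The reach is different because it depends on second derivatives, which a nearly isometric map can make arbitrarily large. Eftekhari and Wakin [8] studied the reach of a bi-Lipschitz image of $\mathcal M$ and bounded it when the map is linear. For a random projection their bound has order $\tau\sqrt{m/N}$. The ambient dimension thus returns in every guarantee that uses this bound.

### 1.3 Questions about the reduced manifold

To our knowledge, the following questions have remained open.

- **Q1. Random maps:** Is the factor $\sqrt{m/N}$ really lost when the map is drawn independently of the manifold?
- **Q2. Optimal dimension:** How many dimensions are needed to preserve both the distances and the reach?
- **Q3. General embeddings:** Does a nonlinear, possibly nonsmooth, near-isometry retain enough information to restore the reach?

### 1.4 Summary of results

We answer Q1 and Q3 affirmatively. For Q2, let $V$ bound the volume, let $\omega_K$ be the volume of the unit ball of $\mathbb R^K$, and put $\nu=V/(\omega_K\tau^K)$. The table gives the worst-case dimension for accuracy $\epsilon$ when $V\ge C\tau^K$, $\nu^{-1/8}\le\epsilon\le c$ and $N\ge\nu$. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

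| Permitted maps | Necessary and sufficient dimension |
|---|---|
| Linear, independent of $\mathcal M$ | $\Theta(N)$ |
| Linear, chosen for $\mathcal M$ | $\min\{N,\nu\epsilon^{-K/2}\}$, up to a factor $C^K$ |
| Arbitrary | $\Theta(\epsilon^{-2}\log\nu)$ |

Our main result is the upper bound in the last row. The best previous bound we know of that is independent of $N$ and retains a $1-\epsilon$ fraction of the reach is linear in $\nu$ [11]. Our encoder averages mean-shift steps at several bandwidths and then applies a Gaussian matrix.

### 1.5 Paper organization

Section 2 reviews embeddings of finite sets. Section 3 defines the problem and discusses earlier work on manifolds. Section 4 treats linear maps and Section 5 treats nonlinear ones. Section 6 concludes. The proofs are in the appendices.

## 2 Distance-Preserving Embeddings of Finite Sets

### 2.1 The optimal dimension

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A map $f$ is an *$\epsilon$-isometry* on a set if, for all $x,y$ in that set,
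$$(1-\epsilon)|x-y|\le|f(x)-f(y)|\le(1+\epsilon)|x-y|.$$
Any $n$ points admit a linear $\epsilon$-isometry into $O(\epsilon^{-2}\log n)$ dimensions [17]. Except for very small $\epsilon$, nonlinear maps do no better in the worst case.

**Theorem 1** [19]. *Let $n\ge2$ and $(\log_2n)^{0.5001}/\sqrt n<\epsilon<1$. There are $n$ points in $\mathbb R^n$ such that every map into $\mathbb R^m$ preserving their squared distances to within a factor $1\pm\epsilon$ has $m\ge c\epsilon^{-2}\log(\epsilon^2n)$.*

### 2.2 Gaussian matrices

A *Gaussian matrix* is an $m\times N$ matrix $\Phi$ with independent $\mathcal N(0,1/m)$ entries. We need one property of such matrices.

**Theorem 2** [23, 21]. *Let $X(u)=|\Phi u|-|u|$. For all $u,u'\in\mathbb R^N$ and $t>0$,*
$$\mathbb P\{|X(u)-X(u')|>t|u-u'|\}\le2e^{-cmt^2}.$$

## 3 The Reach of an Embedded Manifold

### 3.1 Manifold models

**Definition 1** [9]. The reach $\operatorname{rch}(\mathcal M)$ is the supremum of all $t$ such that every point at distance less than $t$ from $\mathcal M$ has a unique nearest point on $\mathcal M$.

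Let $\mathcal G=\mathcal G(K,N,\tau,V)$ be the class of compact $K$-dimensional $C^3$ submanifolds of $\mathbb R^N$ without boundary that have reach at least $\tau$ and volume at most $V$. They need not be connected, and no bound is placed on their third derivatives. We take $K\ge1$ and $\nu\ge1$. For example, a circle of radius $\tau$ has reach $\tau$ and $\nu=\pi$.

**Definition 2.** For $\mathcal M\in\mathcal G$, a $C^3$ map $F:\mathcal M\to\mathbb R^m$ is *$\epsilon$-faithful* if it is an $\epsilon$-isometry and $\operatorname{rch}(F(\mathcal M))\ge(1-\epsilon)\tau$.

### 3.2 Earlier results

Distances on manifolds are well understood [2, 4, 7, 6, 16]. We use the following form of the result and recall its derivation in Appendix A.

**Theorem 3** (see [16]). *Let $\mathcal M\in\mathcal G$ and $0<\epsilon,\rho<1$. If $m\ge C\epsilon^{-2}(K+\log\nu+\log(1/\rho))$, then a Gaussian matrix is an $\epsilon$-isometry on $\mathcal M$ with probability at least $1-\rho$.*

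Less is known about the reach. Besides the bound in [8], Fefferman, Ivanov, Lassas and Narayanan [11] showed that projection onto a principal subspace nearly preserves it. The dimension of that subspace is proportional to the volume.

One could also fit a new manifold to projected data by the methods of [10, 11], but their guarantees on the reach lose a factor depending on $K$. The nonlinear embeddings of Verma [24] preserve geodesic distances, and those of Iwen and Roach [15] preserve distances to points off the manifold. Neither is designed to control the reach of the image.

### 3.3 A criterion for preserving the reach

The *acceleration* of a map $F$ on $\mathcal M$ is the supremum of $|(F\circ\gamma)''|$ over unit-speed geodesics $\gamma$ of $\mathcal M$. The following consequence of [3] shows that only this quantity needs to be controlled in addition to distances.

**Lemma 1.** *Let $\mathcal M\in\mathcal G$ and $\epsilon\le1/10$. If $F$ is a $C^3$ $\epsilon$-isometry on $\mathcal M$ with acceleration at most $(1+\epsilon)/\tau$, then $\operatorname{rch}(F(\mathcal M))\ge(1-3\epsilon)\tau$.*

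**Proof:** See Appendix B.

## 4 The limits of linear maps

Our first result answers Q1 for every distribution of matrices.

**Theorem 4.** *Let $\nu\ge12^K$, $N\ge2K+2$ and $0<\epsilon\le c$, and let $\Phi$ be a random $m\times N$ matrix. Suppose that for each $\mathcal M\in\mathcal G$, with probability at least $1/2$, $\Phi$ is an $\epsilon$-isometry on $\mathcal M$ and $\operatorname{rch}(\Phi\mathcal M)\ge\theta\tau$. Then $\theta\le C\sqrt{m/N}$.*

**Proof:** See Appendix C.

The bound in [8] therefore has the right order even when the manifold is fixed before $\Phi$ is drawn. Choosing the matrix for the manifold helps only to a limited extent.

**Theorem 5.** *(a) For $0<\epsilon<1$, every $\mathcal M\in\mathcal G$ has an $\epsilon$-faithful linear map into at most $\nu(C/\epsilon)^{K/2}$ dimensions.*

*(b) Let $\nu\ge12^K$, $N\ge2K+2$ and $0<\epsilon\le c$. There is an $\mathcal M\in\mathcal G$ such that every linear $\epsilon$-isometry $\Phi$ of $\mathcal M$ into $\mathbb R^m$ satisfies*
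$$\operatorname{rch}(\Phi\mathcal M)\le C\tau\sqrt{\frac{m}{\min\{N,\ \nu(c/\epsilon)^{K/2}\}}}.$$

**Proof:** See Appendix C.

Part (a) is essentially the observation of [11]. Part (b) shows that it is optimal among linear maps, up to a factor $C^K$, even if only half the reach is to be retained.

The examples are spheres carrying two kinds of bumps. Broad bumps point in many orthogonal directions, and $\Phi$ must preserve their heights. A matrix of low rank can do so only by stretching some combination of these directions. Narrow bumps point along all such combinations. They have almost no effect on distances, but one of them acquires a large curvature.

## 5 Nonlinear embeddings of optimal dimension

### 5.1 The encoder

Narrow bumps can be removed by local averaging. Given a measure $\mu$ on $\mathcal M$ and a bandwidth $r$, define
$$\varphi_r(u)=\Big(1-\frac{|u|^2}{r^2}\Big)_+^4,\qquad W_r(x,y)=\frac{\varphi_r(x-y)}{\int\varphi_r(x-y')\,d\mu(y')},\qquad S_r(x)=\int y\,W_r(x,y)\,d\mu(y).$$
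The map $S_r$ is one step of mean shift [13].

Let $A=(2K)^{C_1}$, where the absolute constant $C_1$ is fixed in Appendix D. Given $0<\epsilon<1$, let $J\ge0$ be the least integer for which $\eta:=1/(2^{J+1}-1)\le\epsilon/300$. For $0\le j\le J$, put
$$r_j=4^{-j}\tau/A,\qquad p_j=2^j\eta .$$
The weights $p_j$ sum to one. The encoder is
$$F(x)=\Phi S(x),\qquad S=\sum_{j=0}^Jp_jS_{r_j}.\tag{1}$$

We may take $\mu$ to be the volume measure or a good approximation of it.

**Definition 3.** A measure is *$r$-uniform* if it is a positive multiple of the image of $w\cdot\mathrm{vol}$ under a measurable map $\vartheta:\mathcal M\to\mathcal M$, where $|w-1|\le r^2/\tau^2$ and $|\vartheta(y)-y|\le r^3/\tau^2$ everywhere.

An $r$-uniform measure is also $r'$-uniform for every $r'\ge r$.

**Lemma 2.** *The empirical measure of $n\ge\nu(2K/\epsilon)^{CK}\log(2\nu/\rho)$ independent uniform samples from $\mathcal M\in\mathcal G$ is $r_J$-uniform with probability at least $1-\rho$.*

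**Proof:** See Appendix F.

For an empirical measure, (1) is a mixture of kernel regression estimates fitted to the projected samples. Computing it requires only the samples, $K$ and $\tau$. The sample size does not depend on $N$.

### 5.2 The embedding theorem

**Theorem 6.** *Let $\mathcal M\in\mathcal G$ and $0<\epsilon,\rho<1$, and let $\mu$ be $r_J$-uniform. Let $\Phi$ be a Gaussian matrix, independent of $\mu$, with*
$$m\ge C\,\frac{\log\nu+K\log(2K)+\log(1/\rho)}{\epsilon^2}.\tag{2}$$
*Then, with probability at least $1-\rho$, the encoder (1) is $\epsilon$-faithful.*

**Proof:** See Appendix E.

Compared with Theorem 3, the only change in the dimension is that $K$ becomes $K\log(2K)$. Since $\omega_K\le(2\pi e/K)^{K/2}$, this term is $O(\log\nu)$ whenever $V\ge C\tau^K$. In that case, preserving the reach costs only a constant factor.

One consequence concerns noise in the code space. Nearest-point decoding onto $F(\mathcal M)$ is unambiguous for all perturbations of norm below $(1-\epsilon)\tau$. After a plain random projection, Theorem 4 shows that it can become ambiguous at norm $C\tau\sqrt{m/N}$.

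It is known that a manifold can be smoothed with almost no loss of reach [5]. Here the smoothed manifold must also keep its reach after projection. As in [26], we control vectors that are not chords of the manifold by adjoining them to the finite sets used in the union bound. In our case they are second derivatives of the maps $S_{r_j}$.

With a single bandwidth, this argument would add $K\log(1/\epsilon)$ to the numerator of (2). Mixing bandwidths removes that term. Wherever the second derivatives at different bandwidths disagree, their average is shorter, by strict convexity of the Euclidean ball. This gain pays for the larger union bounds at fine scales. Negative quadratic terms play a similar role in the analysis of regression [20].

**Theorem 7.** *Let $\nu\ge64^K$, $N\ge\nu$ and $\nu^{-1/8}\le\epsilon\le1/4$. There is an $\mathcal M\in\mathcal G$ such that every $\epsilon$-isometry of $\mathcal M$ into $\mathbb R^m$ has $m\ge c\epsilon^{-2}\log\nu$.*

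**Proof:** See Appendix F.

This direct consequence of Theorem 1 completes the table in Section 1.4. Some restriction on $\epsilon$ is necessary, since Theorem 5(a) gives a smaller dimension when $K\le3$ and $\epsilon\to0$.

### 5.3 Extending an arbitrary embedding

We now turn to Q3. The map $f$ below may come from any algorithm, and it need only be defined on the sample.

**Theorem 8.** *Let $\mathcal M\in\mathcal G$ and $0<\epsilon<1$, and let $\mu$ be $r_J$-uniform. Let $f:\operatorname{supp}\mu\to\mathbb R^m$ be a $\delta$-isometry with $\delta\le\epsilon^3(2K)^{-C}$. Then, for $r=\epsilon\tau/(30A)$, the map*
$$F(x)=\int f(y)\,W_r(x,y)\,d\mu(y)$$
*is $\epsilon$-faithful on $\mathcal M$, and $|F-f|\le\epsilon\tau$ on $\operatorname{supp}\mu$.*

**Proof:** See Appendix G.

This result demands more accuracy than Theorem 6, but it adapts to the individual manifold. Any dimension in which the distances on $\mathcal M$ can be preserved to accuracy $\delta$ also admits an $\epsilon$-faithful embedding.

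## 6 Conclusions and future work

The reach of a manifold can be preserved in the same worst-case dimension as its distances, provided the volume and $\epsilon$ are not very small. Linear maps need exponentially more dimensions, and one layer of kernel averaging closes the gap.

Several questions remain. We do not know whether $K\log(2K)$ in (2) can be replaced by $K$, which matters when $\log\nu\ll K\log K$. We have not determined the optimal dimension for $\epsilon<\nu^{-1/8}$. It would also be useful to treat manifolds with boundary and samples that are noisy or nonuniform.

## Appendix A: Local geometry

In all appendices we rescale so that $\tau=1$. Let $T_x$ be the tangent space at $x$, $P_x$ the orthogonal projection onto it, and $d_{\mathcal M}$ the geodesic distance. We use four published facts.

- **(G1)** $\operatorname{dist}(y-x,T_x)\le|y-x|^2/2$ for $x,y\in\mathcal M$ [9, Theorem 4.18].
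- **(G2)** The second fundamental form has norm at most the reciprocal of the reach [22, Proposition 6.1].
- **(G3)** $\|P_x-P_y\|\le|x-y|$ for $x,y\in\mathcal M$ [3].
- **(G4)** A closed set has reach at least $R$ if and only if any two of its points with $|x-y|<2R$ are at geodesic distance at most $2R\arcsin(|x-y|/2R)$ [3, Theorem 1].

By (G4), $d_{\mathcal M}(x,y)\le2|x-y|$ when $|x-y|\le1$. Treating near and far pairs separately gives, for a $C^1$ map $g$ on $\mathcal M$,
$$|g|\le t\ \text{ and }\ \|Dg|_{T_x}\|\le t\text{ for all }x\quad\Longrightarrow\quad g\text{ is }2t\text{-Lipschitz}.\tag{3}$$

**Charts.** Fix $x$ and consider $y\mapsto P_x(y-x)$ on $\{y\in\mathcal M:|y-x|<1/4\}$. By (G3) this is a local diffeomorphism. If $y$ and $y'$ have the same image, then (G3) and (G1) bound the tangential and normal parts of $y'-y$ at $y$ by $|y'-y|/4$ each, so $y=y'$.

By (G1), $|P_x(y-x)|\ge\frac78|y-x|$. The image is therefore relatively open and closed in $\{u\in T_x:|u|<1/5\}$, and so contains this ball. Write the inverse on the ball as $\psi(u)=x+u+h(u)$ with $h(u)\perp T_x$.

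Let $y=\psi(u)$ and $\theta=|y-x|\le8|u|/7$, and let $v\in T_x$ be a unit vector. By (G3), $|D\psi\,v|^2\le(1-\theta^2)^{-1}$. The vector $z=D^2h[v,v]$ satisfies $|P_yz|\le\theta|z|$. By (G2), its normal part at $y$ has norm at most $|D\psi\,v|^2$. Thus $|z|\le(1-\theta^2)^{-3/2}$. Polarizing and integrating, we obtain
$$\|D^2h(u)\|\le1+3|u|^2,\qquad\|Dh(u)\|\le2|u|,\qquad|h(u)|\le|u|^2.\tag{4}$$
The Jacobian of $\psi$ lies between $1$ and $(1+4|u|^2)^{K/2}$.

**Nets.** Let $\delta\le1/4$. By (4), an open ball of radius $\delta/2$ centered on $\mathcal M$ contains volume at least $\omega_K(\delta/4)^K$ of $\mathcal M$. A maximal $\delta$-separated set is thus a $\delta$-net with at most $\nu(4/\delta)^K$ points.

Attach a $\delta$-net of the unit tangent sphere to each of these points. By (G3), every pair $(x,v)$ in the unit tangent bundle then has a net pair $(x',v')$ with
$$|x-x'|+|v-v'|\le4\delta,\qquad\text{among at most }\nu(12/\delta^2)^K\text{ pairs}.\tag{5}$$

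**Derivation of Theorem 3.** By (G1), the direction of a chord shorter than $\delta$ is within $\delta$ of a unit tangent vector. The direction of any other chord is within $4\delta$ of the direction of a chord of a $\delta^2$-net. The set of chord directions therefore has a $5\delta$-cover whose size has logarithm at most $C(\log\nu+K\log(1/\delta))$. Theorem 2 and Dudley's tail bound [25, Theorem 8.1.6] give
$$|X|\le C\sqrt{(K+\log\nu+\log(1/\rho))/m}$$
on this set with probability at least $1-\rho$. $\square$

## Appendix B: Proof of Lemma 1

Put $R=1-3\epsilon$. Since $F$ is an injective immersion, $\mathcal M'=F(\mathcal M)$ is a compact $C^3$ submanifold. The curves $F\circ\gamma$ pass through every point in every tangent direction, with speed at least $1-\epsilon$. Hence the second fundamental form of $\mathcal M'$ has norm at most $(1+\epsilon)/(1-\epsilon)^2\le1/R$.

Suppose $|F(x)-F(y)|<2R$, and let $\ell$ be the geodesic distance between these points in $\mathcal M'$. Then $|x-y|/2\le1-2\epsilon$. By (G4) and $\epsilon\le1/10<\pi^{-2}$,
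$$\ell\le2(1+\epsilon)\arcsin(1-2\epsilon)\le(1+\epsilon)(\pi-4\sqrt\epsilon)\le\pi R.$$
Along a shortest path in $\mathcal M'$, the unit tangent turns at rate at most $1/R$. Projecting onto the tangent at the midpoint gives
$$|F(x)-F(y)|\ge\int_{-\ell/2}^{\ell/2}\cos(t/R)\,dt=2R\sin(\ell/2R).$$
This is the condition in (G4), so $\operatorname{rch}(\mathcal M')\ge R$. $\square$

## Appendix C: Proofs of Theorems 4 and 5

**The construction.** Let $\Sigma$ be the sphere of radius $2$ about the origin of $\mathbb R^{K+1}$. Fix a smooth function $\chi$ with $\chi(t)=1-t$ near $0$ and $\chi(t)=0$ for $t\ge1$. A *bump* with center $a\in\Sigma$, radius $s\le1/10$ and unit direction $u\in\mathbb R^D$ is the map
$$z\mapsto\alpha s^2\chi(|z-a|^2/s^2)\,u.$$
We choose the absolute constant $\alpha>0$ so that its first and second derivatives have norm at most $1/100$.

Let $g$ be a sum of bumps whose closed balls are disjoint, and put $G(z)=(z,g(z))$. Lemma 1, with $\tau=2$ and $\epsilon=1/10$, shows that $G(\Sigma)$ has reach at least $1$. The unit $K$-sphere has volume at most $4^K\omega_K$, so $G(\Sigma)$ has volume at most $12^K\omega_K$.

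Let $L$ be a large absolute constant, assume $\epsilon\le1/(100L)$, and put $s=\sqrt{L\epsilon}$. We use two families of bumps.

- *Broad bumps* have radius $s$, and their directions are coordinate vectors $e_i$ of $\mathbb R^D$. Their centers lie on the upper hemisphere, above a $3s$-separated subset of the unit ball of $\mathbb R^K$. There is room for at least $(3s)^{-K}$ of them.
- *Narrow bumps* have directions running through a finite $1/2$-net of the unit sphere of $\mathbb R^D$. Their centers are distinct points with last coordinate in $[1/2,1]$. Their radii are small enough to keep all the balls disjoint.

Let $\Phi$ be a linear $\epsilon$-isometry on $G(\Sigma)$. Let $Q$ be the orthogonal projection onto $(\Phi\mathbb R^{K+1})^\perp$, and let $\Psi$ be the restriction of $Q\Phi$ to $\mathbb R^D$. We claim that
$$|\Psi e_i|^2\ge\tfrac12\ \text{ for each broad direction }e_i,\qquad\operatorname{rch}(\Phi G(\Sigma))\le C/\|\Psi\|.\tag{6}$$

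**Broad bumps.** Put $E(d,d')=\langle\Phi d,\Phi d'\rangle-\langle d,d'\rangle$ and $E(d)=E(d,d)$. Every chord $d$ satisfies $|E(d)|\le3\epsilon|d|^2$. The diameter of $G(\Sigma)$ is at most $5$, and
$$2E(x-y,x'-y')=E(x-y')+E(y-x')-E(x-x')-E(y-y').$$
Thus $|E|\le C\epsilon$ on $\mathcal K\times\mathcal K$, where $\mathcal K$ is the convex hull of the chords.

The lower hemisphere carries no bumps. Hence $\mathcal K$ contains both $G(\Sigma)$ and the ball of radius $2$ in $\mathbb R^{K+1}$. If $a$ is the center of the broad bump with direction $e_i$, then $\alpha s^2e_i=G(a)-(a,0)\in2\mathcal K$. For unit $v\in\mathbb R^{K+1}$, it follows that
$$|E(v)|\le C\epsilon,\qquad|E(v,e_i)|\le C\epsilon/s^2=C/L.\tag{7}$$

Take points $z_\pm$ on a great circle through $a$, on opposite sides of $a$ and at Euclidean distance $s$ from it. Put $w_\pm=a-z_\pm$, so that $|w_++w_-|=s^2/2$. The vectors $d_\pm=w_\pm+\alpha s^2e_i$ are chords, and
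$$2\alpha^2s^4E(e_i)=E(d_+)+E(d_-)-E(w_+)-E(w_-)-2\alpha s^2E(w_++w_-,e_i).$$
Each term on the right is at most $C\epsilon s^2$ in absolute value. Hence $|E(e_i)|\le C/L$.

Choose $L$ so that this bound and both bounds in (7) are at most $0.1$. Then $|\Psi e_i|^2\ge0.9-0.01/0.9\ge1/2$.

**Narrow bumps.** Some narrow bump has a direction $u$ with $|\Psi u|\ge\|\Psi\|/2$. Let $a$ be its center, and let $\gamma$ be a unit-speed great circle through $a$. At that point, the curve $\Phi G\circ\gamma$ has speed at most $2$ and second derivative $-\Phi a/4-2\alpha\Phi u$.

Since $Dg(a)=0$, the tangent space of the image lies in $\Phi\mathbb R^{K+1}$. The normal part of the second derivative therefore has norm at least $\alpha\|\Psi\|$. By (G2), this proves (6).

Since $\Psi$ has rank at most $m$, we also have
$$\|\Psi\|^2\ge\frac1m\sum_{i=1}^D|\Psi e_i|^2.\tag{8}$$

**Proof of Theorem 4.** Take $D=N-K-1\ge N/2$. Let $\mathcal M_i$ carry all the narrow bumps and one broad bump, with direction $e_i$. By averaging, some realization of $\Phi$ succeeds on at least $D/2$ of these manifolds. The matrix $\Psi$ does not depend on $i$. Thus (6) and (8) give $\|\Psi\|^2\ge D/(4m)$ and $\theta\le C\sqrt{m/N}$. $\square$

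**Proof of Theorem 5(b).** Put $n=\lfloor\nu/12^K\rfloor$ and $D=\min\{N-K-1,\ n\lceil(3s)^{-K}\rceil\}$. Take $n$ spheres, each carrying all the narrow bumps, and distribute broad bumps with directions $e_1,\dots,e_D$ among them. Translate them within $\mathbb R^{K+1}$ so that their mutual distances exceed $2$.

By (G4), their union belongs to $\mathcal G$. The matrix $\Psi$ is the same for all components, so $\|\Psi\|^2\ge D/(2m)$. The curvature bound that proved (6) applies to the union and gives the result. $\square$

**Proof of Theorem 5(a).** Let $\delta=\sqrt\epsilon/5$. Let $H$ be the span of a $\delta$-net and of the tangent spaces at its points. Then $\dim H\le(K+1)\nu(4/\delta)^K$.

By (G1), $\mathcal M$ lies within $\delta^2/2$ of $H$. The direction of a chord of length at least $\delta$ is thus within $\delta$ of $H$. By (G1) and (G3), the direction of a shorter chord is within $3\delta/2$ of $H$. The orthogonal projection onto $H$ is therefore a $(9\delta^2/4)$-isometry. Its acceleration is at most $1$, so Lemma 1 applies. $\square$

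## Appendix D: Estimates for one smoothing step

In this appendix, $D$ denotes differentiation in $x\in\mathbb R^N$. Write $B_r(x,v)=D^2S_r(x)[v,v]$.

**Lemma 3.** *There is an absolute constant $C_1$ such that the following holds with $A=(2K)^{C_1}$. Let $r\le1/A$ and let $\mu$ be $r$-uniform. Then $W_r$ and $S_r$ are $C^3$ in $x$ near $\mathcal M$. For $x\in\mathcal M$ and unit vectors $v\in T_x$ and $e\perp T_x$:*

*(a) $\int\|D^jW_r(x,y)\|\,d\mu(y)\le Ar^{-j}$ for $j=1,2,3$, and $\int|DW_r(x,y)[e]|\,d\mu(y)\le A$.*

*(b) $|S_r(x)-x|\le r$, $\ |DS_r(x)v-v|\le Ar$, and $|B_r(x,v)|\le1+Ar$.*

*(c) $|B_r(x,v)-B_r(x',v')|\le Ar^{-2}(|x-x'|+|v-v'|)$ for every $(x',v')$ in the unit tangent bundle with $|x-x'|\le1$.*

**Proof.** In this proof, $O(\cdot)$ hides factors of at most $(2K)^C$, and $r$ is below a sufficiently large negative power of $2K$. Translate so that $x=0$, and normalize $\mu$ so that the multiple in Definition 3 is one.

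*Reduction to the tangent space.* Let $U=\{u\in T_x:|u|\le r+r^3\}$ and $\xi=\vartheta\circ\psi$. Let $\lambda$ be $w\circ\psi$ times the Jacobian of $\psi$. For any $g$ supported in the ball of radius $r$,
$$\int g\,d\mu=\int_Ug(\xi(u))\,\lambda(u)\,du.$$
By (4) and Definition 3, on $U$ we have
$$\lambda=1+O(r^2),\quad|\xi-\psi|\le r^3,\quad|\xi|^2=|u|^2+O(r^4),\quad\langle\xi,v\rangle=\langle u,v\rangle+O(r^3).\tag{9}$$
Put
$$I=\int_{T_x}\varphi_r(u)\,du=\frac{24\,\omega_Kr^K}{\prod_{i=1}^4(K/2+i)}.$$
The volume of $U$ is $(1+r^2)^K\omega_Kr^K=O(I)$.

*Comparison of kernels.* Let $\kappa(t)=(1-t)_+^4$ and $k_j(y)=\partial_t^j\varphi_r(tv-y)|_{t=0}$. With $\kappa$ and its derivatives evaluated at $|y|^2/r^2$,
$$k_0=\kappa,\qquad k_1=-\frac{2\langle y,v\rangle}{r^2}\kappa',\qquad k_2=\frac{4\langle y,v\rangle^2}{r^4}\kappa''+\frac2{r^2}\kappa'.$$
The functions $\kappa,\kappa',\kappa''$ are bounded and Lipschitz on $[0,\infty)$. So (9) gives
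$$k_j(\xi(u))\lambda(u)=k_j(u)+O(r^{2-j}),\qquad j=0,1,2.\tag{10}$$
Let $Z_j=I^{-1}\int k_j\,d\mu$ and $Y_j=I^{-1}\int y\,k_j(y)\,d\mu(y)$. Both $k_1$ and $k_2$ integrate to zero over $T_x$. Therefore
$$Z_0=1+O(r^2),\qquad Z_1=O(r),\qquad Z_2=O(1).$$
In particular, the denominator of $W_r$ is positive on $\mathcal M$, which gives the stated smoothness. By (9), (10) and integration by parts,
$$Y_j=\frac1I\int_Uk_j(u)\psi(u)\,du+O(r^{3-j})=\frac1I\int_U\varphi_r(u)\,\partial_v^j\psi(u)\,du+O(r^{3-j}).$$
Now (4) yields $Y_1=v+O(r)$ and $|Y_2|\le1+O(r)$.

*Part (b).* The point $S_r(x)$ is an average of points within $r$ of $x=0$. The other two bounds follow from the quotient rule:
$$DS_r\,v=\frac{Y_1-Z_1S_r}{Z_0},\qquad B_r=\frac{Y_2-2Z_1DS_r\,v-Z_2S_r}{Z_0}.$$

*Part (a).* We have $\|D^j\varphi_r\|\le Cr^{-j}$ for $j\le3$. The ball of radius $r$ has $\mu$-measure $O(I)$, and the denominator of $W_r$ is at least $I/2$. The quotient rule gives the first bound. For the second, (G1) gives $|\langle y,e\rangle|\le r^2/2$ on the part of $\mathcal M$ in this ball. The derivative of $\varphi_r(x-y)$ in direction $e$ is thus at most $4$ in absolute value, and the quotient rule applies again.

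*Part (c).* Since $\int D^jW_r\,d\mu=0$ for $j\ge1$, we have $D^jS_r(x)=\int(y-x)\,D^jW_r(x,y)\,d\mu(y)$. Hence $\|D^jS_r\|=O(r^{1-j})$ on $\mathcal M$. Use $j=2$ to change $v$ to $v'$, and integrate the bound for $j=3$ along a shortest path from $x$ to $x'$.

Finally, choose $C_1$ large enough to cover all the hidden factors and the restriction on $r$. $\square$

If $\gamma$ is a unit-speed geodesic through $x$ with velocity $v$, then $\gamma''$ is normal and has norm at most $1$. Thus
$$(S_r\circ\gamma)''=B_r(x,v)+R_r,\qquad R_r=\int(y-x)\,DW_r(x,y)[\gamma'']\,d\mu(y).\tag{11}$$
By part (a), $|R_r|\le Ar$. Since $R_r$ is an integral of chords, we also have $|\Phi R_r|\le2Ar$ for every matrix $\Phi$ that is $2$-Lipschitz on $\mathcal M$.

## Appendix E: Proof of Theorem 6

Put $\Lambda=\log\nu+K\log(2K)$. The definitions give $\eta\ge c\epsilon$ and
$$\sum_jp_jAr_j=\sum_jp_j4^{-j}\le2\eta.\tag{12}$$

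**Distances.** By Lemma 3(b), (12) and (3), $S$ is a $4\eta$-isometry on $\mathcal M$. By (11), its acceleration is at most $1+4\eta$. Lemma 1 shows that $S(\mathcal M)$ has reach at least $1/2$, and its volume is at most $2^KV$.

Apply Theorem 3 to both $\mathcal M$ and $S(\mathcal M)$. With probability at least $1-\rho/2$, the matrix $\Phi$ is an $\eta$-isometry on each. On this event, $F$ is a $6\eta$-isometry.

For $z=(x,v)$ in the unit tangent bundle, write $B_j=B_{r_j}(z)$ and $\bar B=\sum_jp_jB_j$. On the same event, (11) and (12) give
$$|(F\circ\gamma)''|\le|\Phi\bar B|+4\eta.\tag{13}$$

**The gain from averaging.** Let $\Gamma=\sum_jp_j|B_j-\bar B|^2$, which depends on $z$. Since $|B_j|\le1+4^{-j}$,
$$|\bar B|^2+\Gamma=\sum_jp_j|B_j|^2\le1+6\eta.$$
Consequently,
$$|\bar B|\le1+3\eta-\Gamma/2.\tag{14}$$
Put $\Delta_k=|B_k-B_{k-1}|$ for $1\le k\le J$, and $\Delta_k=0$ for $k>J$. Since $p_k=2p_{k-1}$,
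$$\sum_{k=1}^Jp_k\Delta_k^2\le2\Gamma+4\Gamma=6\Gamma.\tag{15}$$

**A chain of approximations.** For each $k\ge0$, take the net (5) with $4\delta=32^{-k}A^{-3}$. The logarithm of its size is at most $C(k+1)\Lambda$. Let $z_k$ be the net pair assigned to $z$. Lemma 3(c) gives
$$|B_{r_j}(z)-B_{r_j}(z_k)|\le2^{-k}\qquad\text{for }j\le\min(k,J).$$
Define $H_{-1}=0$ and
$$H_k=\sum_{j=0}^Jp_j\,B_{r_{\min(j,k)}}(z_k).$$
Then $H_k\to\bar B$ as $k\to\infty$. If $z_k$ were replaced by $z$, consecutive sums would differ by at most $\Delta_k$. Therefore
$$|H_0|\le2,\qquad|H_k-H_{k-1}|\le\Delta_k+3\cdot2^{-k}\quad(k\ge1).\tag{16}$$

As $z$ varies, the pair $(H_k,H_{k-1})$ takes at most $e^{C(k+1)\Lambda}$ values, none of which depends on $\Phi$. By Theorem 2, the inequalities
$$|X(H_k)-X(H_{k-1})|\le\eta\sqrt{k+1}\,|H_k-H_{k-1}|\tag{17}$$
hold for all $z$ and all $k\ge0$, except with probability at most
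$$\sum_{k\ge0}2\exp\big((k+1)(C\Lambda-c\eta^2m)\big)\le\rho/2.$$
The last inequality follows from (2).

**Combining the bounds.** Sum (17), using (16), the continuity of $X$, and $\sum_{k\ge1}(k+1)2^{-k}=3$. The Cauchy–Schwarz inequality and (15) give
$$\begin{aligned}X(\bar B)&\le11\eta+\eta\sum_{k=1}^J\sqrt{k+1}\,\Delta_k\\&\le11\eta+\eta\Big(\sum_{k=1}^J\frac{k+1}{p_k}\Big)^{1/2}(6\Gamma)^{1/2}\\&\le11\eta+\sqrt{18\eta\Gamma}\ \le\ 20\eta+\Gamma/2.\end{aligned}$$
Adding (14) cancels $\Gamma$ and yields $|\Phi\bar B|\le1+23\eta$ for every $z$. By (13), $F$ has acceleration at most $1+27\eta$. Since $27\eta\le1/10$, Lemma 1 gives
$$\operatorname{rch}(F(\mathcal M))\ge1-81\eta\ge1-\epsilon.\qquad\square$$

## Appendix F: Proofs of Lemma 2 and Theorem 7

**Proof of Lemma 2.** Put $r=r_J$, so that $r\ge c\epsilon^2/A$. Partition $\mathcal M$ into the Voronoi cells of a maximal $(r^3/2)$-separated set. Each cell has diameter at most $r^3$. By Appendix A, each has probability at least $q=(r^3/8)^K/\nu$, so there are at most $1/q$ cells.

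The assumed sample size satisfies $n\ge3r^{-4}q^{-1}\log(2/(q\rho))$. By the Chernoff bound, with probability at least $1-\rho$, every cell count is within a factor $1\pm r^2$ of its mean.

On each cell, let $w$ be the ratio of the count to its mean. Divide the cell into pieces of equal volume, one for each of its samples, and let $\vartheta$ send each piece to its sample. The image of $w\cdot\mathrm{vol}$ is then a multiple of the empirical measure. $\square$

**Proof of Theorem 7.** Let $n=\lfloor\nu/4^K\rfloor$. Then $n\ge\sqrt\nu$ and $\epsilon\ge n^{-1/4}$. Take the points given by Theorem 1 for accuracy $3\epsilon$, and scale them so that their mutual distances exceed $6$. Pass a unit $K$-sphere through each point. The union has reach at least $1$ and volume at most $V$.

An $\epsilon$-isometry on this union preserves the squared distances between the points to within $1\pm3\epsilon$. Hence $m\ge c\epsilon^{-2}\log(\epsilon^2n)\ge c\epsilon^{-2}\log\nu$. $\square$

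## Appendix G: Proof of Theorem 8

In this appendix put $\eta=\epsilon/30$, so that $Ar=\eta$. The hypothesis allows us to assume $\delta\le\eta^3/(54A^4)$. By Lemma 3, (3) and (11), $S_r$ is a $2\eta$-isometry with acceleration at most $1+2\eta$.

Let $\zeta$ be a signed measure on $\operatorname{supp}\mu$ with total mass zero, total variation $\|\zeta\|$, and support of diameter at most $d$. Then
$$\Big|\int f\,d\zeta\Big|^2=-\frac12\iint|f(y)-f(y')|^2\,d\zeta(y)\,d\zeta(y').$$
Comparing this with the same identity for the map $y\mapsto y$ gives
$$\bigg|\,\Big|\int f\,d\zeta\Big|^2-\Big|\int y\,d\zeta\Big|^2\bigg|\le\frac32\,\delta\,d^2\|\zeta\|^2.\tag{18}$$

First take $\zeta=(W_r(x,\cdot)-W_r(x',\cdot))\mu$. If $|x-x'|\ge r$, we may take $d=3|x-x'|$, and $\|\zeta\|\le2$. Otherwise we may take $d=3r$, and Lemma 3(a), integrated along a shortest path, gives $\|\zeta\|\le2A|x-x'|/r$. In both cases the right side of (18) is at most
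$$54\delta A^2|x-x'|^2\le\eta|x-x'|^2.$$
It follows that $F$ is a $3\eta$-isometry.

Next take $\zeta=\partial_t^2W_r(\gamma(t),\cdot)\,\mu$ for a unit-speed geodesic $\gamma$. Now $d=2r$ and $\|\zeta\|\le2A/r^2$. The right side of (18) is at most $24\delta A^4/\eta^2\le\eta$. Thus $F$ has acceleration at most $1+3\eta$.

Lemma 1 gives $\operatorname{rch}(F(\mathcal M))\ge1-9\eta\ge1-\epsilon$. Finally, for $y\in\operatorname{supp}\mu$, the point $F(y)$ is an average of points within $(1+\delta)r\le\epsilon$ of $f(y)$. $\square$
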